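\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A Sonnenschein--Mantel--Debreu theorem for admissions markets with application fees or caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies nonatomic admissions markets in which students choose where to apply before learning their scores. Suppose that there are $n\ge3$ schools, that at least two applications are allowed, and that there is either a positive application fee or a cap below $n$. I show that when utilities, beliefs, and the mass of students are unrestricted, every smooth function on an interior cube of cutoffs is exactly the excess demand of some market. Hence any nonempty compact set of interior cutoffs can be the equilibrium set, t\^atonnement can cycle, and adding seats can raise every cutoff. In all other cases, the law of demand holds. The second half of the article restricts beliefs and assumes no fee. With a cap between $2$ and $n-1$, normal noise of any given variance suffices to approximate every smooth function on a cube. With a single score, one open-admission school, and a cap between $2$ and $n-2$, t\^atonnement can locally follow any smooth vector field on an attracting hyperplane.
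\end{abstract}

\section{Introduction}
In an admissions market, score cutoffs do the work of prices. A school with too many students raises its cutoff, and a school with empty seats lowers it. This picture is useful to the extent that enrollment responds to cutoffs in a predictable way. But students seldom apply everywhere: They pay for each application, or a regulator limits how many they may send. What can then be said about demand, and about the equilibrium it produces?

Two strands of literature bear on this question. The first ignores application frictions. Azevedo and Leshno (2016) showed that with a continuum of students, the stable assignments of Gale and Shapley (1962) correspond to market-clearing cutoffs, which are unique under full support. In such markets, schools are substitutes and additional seats benefit students (see also Crawford 1991). Kapur (2021) proposed this framework as a common description of centralized and decentralized admissions, interpreted deferred acceptance as t\^atonnement, and solved a model in which all schools use one score. He closed by asking how rules like South Korea's cap of six applications move the market away from stable assignment.

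The second strand treats applying as a portfolio problem. The individual student's problem has been solved for independent admissions (Chade and Smith 2006; Kapur and Hong 2022) and for a common score (Ali and Shorrer 2021), and portfolio choice underlies structural work on college and school markets (Fu 2014; Agarwal and Somaini 2018). Less is known about the market as a whole. The closest work is that of Chade, Lewis, and Smith (2014), who study two colleges and show that portfolio reallocation can overturn assortative sorting. Haeringer and Klijn (2009) show that caps admit unstable outcomes. Gimbert, Mathieu, and Mauras (2021) prove existence under incomplete information and give examples with many equilibria. To my knowledge, it has remained open which restrictions on aggregate demand survive the frictions.

Theorem \ref{main} answers that none do, apart from regularity, unless there are at most two schools or only one application is allowed. Forbidding students to apply to just one of the $n$ schools, of their own choosing, is enough. This is the counterpart for admissions of the theorem of Sonnenschein (1973), Mantel (1974), and Debreu (1974), and it has consequences like those found for exchange economies by Scarf (1960) and Mas-Colell (1977). As in those results, the size of the economy is free; if the mass of students is normalized to one, the target function is multiplied by a positive constant.

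The classical proofs rely on income effects, which are absent here. Moreover, a student's enrollment from a given portfolio depends only on the cutoffs of the schools in it, whereas the target may couple all $n$ cutoffs. My proof reduces the problem to students who care only whether each cutoff lies above or below a personal threshold. Their demands generate a finite-dimensional cone, and a few families of students show that this cone is the whole space.

\subsection{Organization}
Section \ref{general} proves the characterization and derives its consequences for equilibrium. Section \ref{restricted} asks, in the spirit of Mantel (1976), how much of it remains under standard restrictions on the primitives. I consider normally distributed evaluation noise (Theorem \ref{probit}) and a single score (Theorem \ref{single}).

\section{Demand in markets with application frictions}\label{general}

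\subsection{Admissions markets}
Write $C=\{1,\dots,n\}$ for the set of schools and $\e_c$ for the $c$th unit vector.

\begin{definition}
An \emph{admissions market} with cap $k\in\{1,\dots,n\}$ and fee $\kappa\ge0$ consists of capacities $q\in(0,\infty]^n$ and a finite measure $\eta$ over student types $(u,F)$.
\begin{enumerate}
\item The vector $u\in[0,\infty)^n$ lists the student's utilities. Schools with $u_c>0$ are \emph{acceptable} and have distinct utilities. Nonassignment is worth zero.
\item The \emph{belief} $F$ is the distribution of her score vector $\theta\in[0,1]^n$, given what she knows when she applies.
\end{enumerate}
Across the population, no score value has positive mass. Beliefs are \emph{independent} if every $F$ is a product measure.
\end{definition}

Scores are raw marks and need not be percentiles. A \emph{portfolio} is a set $L$ of at most $k$ acceptable schools. At cutoffs $p$, the student attends her favorite school $c\in L$ with $\theta_c\ge p_c$, if there is one. Let $x_c(L,p)$ be the probability that she attends $c$. She chooses $L$ to maximize
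\[
V(L,p)=u\cdot x(L,p)-\kappa|L|.
\]

\begin{definition}
A market is \emph{regular} if, at every $p$, almost every student has the same attendance vector $x(p)$ under all her optimal portfolios, and the \emph{demand} $D(p)=\int x(p)\,d\eta$ is continuous. The \emph{excess demand} is $Z(p)=D(p)-q$.
\end{definition}

\subsection{Notion of equilibrium}
\begin{definition}
A cutoff vector $p\in[0,1]^n$ is an \emph{equilibrium} if $Z(p)\le0$, and $Z_c(p)=0$ whenever $p_c>0$. At interior cutoffs, \emph{t\^atonnement} is the process $\dot p=Z(p)$.
\end{definition}

These conditions describe a decentralized market with target class sizes. They also describe deferred acceptance with lists of length $k$ when students take cutoffs as given, because that mechanism finds cutoffs that clear the market for the submitted lists. In the \emph{frictionless} case $k=n$, $\kappa=0$, applying to every acceptable school is optimal, and equilibria are stable assignments.

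Call a student \emph{loyal to $c$} if she knows her scores, $c$ is her only acceptable school, and $u_c>\kappa$. She attends $c$ exactly when $\theta_c\ge p_c$. The following benchmark is a variant of the uniqueness theorem of Azevedo and Leshno (2016).

\begin{lemma}\label{bench}
Suppose that each school in a frictionless market has a positive mass of loyal students with scores uniform on $[0,1]$. Then the equilibrium is unique.
\end{lemma}
\begin{proof}
Demand is continuous, so Brouwer's theorem gives an equilibrium. Suppose that $p$ and $p'$ are equilibria and $S=\{c:p_c>p'_c\}$ is nonempty. A student who attends a school in $S$ at $p$ keeps that offer at $p'$ and gains no offer outside $S$. Hence she stays in $S$. Some loyal students join $S$, so $\sum_S D_c(p')>\sum_S D_c(p)=\sum_S q_c$, a contradiction.
\end{proof}

\subsection{A numerical example}
A student has utilities $(11,10,5)$ and may send two free applications. The three schools admit her independently with probabilities $(\frac14,a,1)$.
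\begin{center}
\begin{tabular}{c|ccc|c}
$a$ & $V(\{1,2\})$ & $V(\{2,3\})$ & $V(\{1,3\})$ & $x_2$\\ \hline
$0.95$ & $\mathbf{9.875}$ & $9.75$ & $6.5$ & $0.7125$\\
$0.85$ & $9.125$ & $\mathbf{9.25}$ & $6.5$ & $0.85$
\end{tabular}
\end{center}
When school 2 becomes more selective, she trades her reach school for a safety school. School 2 can then no longer lose her to school 1, and its enrollment \emph{rises}. This switch plays the part of the income effect in what follows.

\subsection{Characterization of the excess demand}
\begin{theorem}\label{main}
Fix $n$, $k$, $\kappa$, and a cube $Q=[\epsilon,1-\epsilon]^n$ with $0<\epsilon<\frac12$.
\begin{enumerate}
\item[(a)] Suppose that $n\ge3$, $k\ge2$, and either $\kappa>0$ or $k<n$. Then for every $n$ times continuously differentiable $f:Q\to\R^n$, there is a regular market with independent beliefs such that $Z=f$ on $Q$. The market can be chosen to have a unique equilibrium when the fee and cap are removed.
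\item[(b)] In all other cases, every regular market obeys the law of demand: $D_c$ is nonincreasing in $p_c$.
\end{enumerate}
\end{theorem}

The proof follows two lemmas about a simple class of students.

\subsubsection{Binary students}
A \emph{binary student} has utilities $u$ and probabilities $a_c(0)\le a_c(1)$ for each school. To place her in a market, choose thresholds $z_c\in[\epsilon,1-\epsilon]$. Also draw a low value uniformly from $(0,\epsilon)$ and a high value uniformly from $(1-\epsilon,1)$. She knows all these numbers. Her scores are independent, and $\theta_c$ is high with probability $a_c(0)$, equal to $z_c$ with probability $a_c(1)-a_c(0)$, and low otherwise. At $p\in Q$, school $c$ therefore admits her with probability $a_c(b_c)$, where
\[
b_c=\one[p_c\le z_c].
\]

Ties can be removed. As $p$ ranges over $[0,1]^n$, her admission probabilities take finitely many values. The utility vectors at which two portfolios with different attendance vectors tie thus lie in finitely many hyperplanes. I always perturb $u$ off these hyperplanes, which merely selects among her optimal portfolios. A market made of finitely many kinds of binary students, whose thresholds have densities, is then regular by dominated convergence.

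On $Q$, her attendance is a function $x(b)$ of $b\in\{0,1\}^n$, and hence a unique linear combination of the monomials $b^B=\prod_{c\in B}b_c$. Let $\Delta_Bx$ denote the coefficient of $b^B$. She \emph{depends only on $B$} if $a_c(0)=a_c(1)$ for all $c\notin B$.

For $0\le\ell\le m-1$, the coefficient of $b_1\cdots b_m$ in $\one[b_1+\dots+b_m\le\ell]$ is
\begin{equation}\label{tau}
\tau(m,\ell)=\sum_{i\le\ell}(-1)^{m-i}\binom mi=(-1)^{m-\ell}\binom{m-1}{\ell}\ne0.
\end{equation}

When admission probabilities are small, the value of a portfolio is nearly additive, as Kapur and Hong (2022) observed in a hardness proof. The student then applies to the schools of highest \emph{merit} $u_ca_c$. The next lemma concerns this limit.

\begin{lemma}\label{merit}
Let $d\in B\subseteq N\subseteq C$, with $|B|\ge2$, and let $1\le k'<|N|$. For either sign, there are merits $g_i(0)\le g_i(1)$ in $\{1,\dots,5\}$, for $i\in N$, with the following properties. Merits are constant outside $B$, and $d$ never ties with another school. If $I(b)$ indicates that $d$ is among the $k'$ schools of highest merit $g_i(b_i)$, then $\Delta_BI$ and $\Delta_B(g_dI)$ both have the chosen sign.
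\end{lemma}
\begin{proof}
Give the schools in $B\setminus\{d\}$ merits $(2,4)$. In $N\setminus B$, give $h=\min\{k'-1,|N|-|B|\}$ schools merit $4$ and the rest merit $2$. Put $\ell=k'-1-h$, so that $0\le\ell\le|B|-2$, and let $T=\one[\sum_{B\setminus\{d\}}b_i\le\ell]$.

If $d$ has merits $(1,3)$, then $I=b_dT$ and $g_dI=3b_dT$. If it has merits $(3,5)$, then $I=b_d+(1-b_d)T$ and $g_dI=5b_d+3(1-b_d)T$. With $\tau=\tau(|B|-1,\ell)$, the two coefficients are $(\tau,3\tau)$ in the first case and $(-\tau,-3\tau)$ in the second.
\end{proof}

\begin{lemma}\label{span}
Assume the hypotheses of Theorem \ref{main}(a), and let $B\ne\varnothing$. The vectors $\Delta_Bx$ of binary students who depend only on $B$ generate $\R^n$ as a convex cone.
\end{lemma}
\begin{proof}
A dense convex subset of $\R^n$ is all of $\R^n$. It therefore suffices to show that the closure $K$ of the cone contains every $\pm\e_c$. Below, $\delta>0$ tends to zero, and schools not mentioned are unacceptable. If $\kappa>0$, scaling a student's utilities lets me give her any positive fee.

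\emph{Case 1: $B=\{j\}$.} If $\kappa=0$, a student's cap can be reduced by $h<k$, provided that she has $h$ unacceptable schools. Turn these into \emph{fillers}, with constant admission probability $\rho$ and distinct utilities near $\rho^{-2}$. For small $\rho$, each filler is worth about $1/\rho$, so she applies to all of them. Her attendance at the fillers is constant. Elsewhere, it is $(1-\rho)^h$ times her attendance under cap $k-h$. Since $2\le k\le n-1$, I may thus give a two-school student cap $1$ and a three-school student cap $2$.

Let $j,r,s$ be distinct, and consider three students.
\begin{enumerate}
\item Take $u_j>\kappa$ and $(a_j(0),a_j(1))=(0,1)$. This gives $\e_j\in K$.

\item Take $u_r=1+\delta/2$, $a_r=1$, $u_j=2/\delta$, and $(a_j(0),a_j(1))=(0,\delta)$. With fee $1$, or with no fee and cap $1$, she chooses $\{r\}$ at $b_j=0$ and $\{j\}$ at $b_j=1$. Hence $\Delta_Bx=\delta\e_j-\e_r$, and $-\e_r\in K$.

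\item Take $(u_r,u_j,u_s)=(2+2\delta,2,1)$ and $(a_r,a_j,a_s)=(\frac14,1-\delta,1)$. Before fees, $\{j\}$ is worth $2-2\delta$, both $\{r,j\}$ and $\{j,s\}$ are worth $2-\delta$, and $\{r,j,s\}$ is worth $2-\delta/4$. The other portfolios are worth at most $\frac54+\frac\delta2$. With fee $7\delta/8$, or with no fee and cap $2$, the optima are therefore $\{r,j\}$ and $\{j,s\}$. Their derivatives in $a_j$ are $\frac32$ and $1$.

Now set $a_j(0)=1-\delta-\delta^2$ and $a_j(1)=1-\delta+\delta^2$. She chooses $\{j,s\}$ at $b_j=0$ and $\{r,j\}$ at $b_j=1$, so $\Delta_Bx\to(\e_r-\e_j)/4$.
\end{enumerate}
Adding $\e_r-\e_j$ to the first two vectors gives $\e_r$ and $-\e_j$. Since $r\ne j$ was arbitrary, $K=\R^n$.

\emph{Case 2: $|B|\ge2$.} It suffices to obtain $\pm\e_d$ and $\pm(\e_d-\e_c)$ for $d\in B$ and $c\notin B$. Put $\delta_d=\delta$, and $\delta_i=\delta^{1+i}$ for $i\ne d$.

Suppose first that $\kappa=0$. Take merits from Lemma \ref{merit} with $N=C$ and $k'=k$, and set $u_i=1/\delta_i$ and $a_i=\delta_ig_i$. Then $V(L)=\sum_Lg_i+o(1)$, so
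\[
x=\delta g_dI\,\e_d+O(\delta^2).
\]
Dividing $\Delta_Bx$ by $\delta$ gives $\pm\e_d\in K$. Next, repeat the construction with $N=C\setminus\{c\}$ and $k'=k-1$, and set $u_c=6$ and $a_c=1$. She applies to $c$ and to the $k-1$ other schools of highest merit. Thus $x=\e_c+\delta g_dI(\e_d-\e_c)+O(\delta^2)$, which gives $\pm(\e_d-\e_c)\in K$.

Suppose instead that the fee is $1$. Take merits with $N=B$ and $k'=1$. For $i\in B$, set $u_i=1/\delta_i$ and $a_i=\delta_i(1+\omega g_i)$, where $\omega=\delta^{n+2}$. A single application is worth $1+\omega g_i>1$. Among two or more, the least preferred adds at most $(1-\delta^{n+1})(1+5\omega)<1$. She therefore applies to one school of highest merit, and $x=\delta I\e_d+O(\delta^2)$.

Finally, add $2$ to these utilities and set $u_c=2$ and $a_c=1$. Applying to $c$ always adds $2-o(1)>1$, and given that application, her problem on $B$ is unchanged. She sends two applications, which the cap allows, and $x=\e_c+\delta I(\e_d-\e_c)+O(\delta^2)$. Lemma \ref{merit} supplies both signs in both constructions.
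\end{proof}

\subsubsection{Proof of Theorem \ref{main}}
\begin{proof}[Proof of (a)]
I first claim that for every $v\in\R^n$ and nonempty $B$, some finite nonnegative combination of binary students who depend only on $B$ has attendance $vb^B$ plus a constant. Lemma \ref{span} gives a combination whose coefficient on $b^B$ is $v$. Its other nonconstant monomials belong to proper subsets of $B$, and by induction on $|B|$ we can add students who cancel them.

Applying the fundamental theorem of calculus in each coordinate gives, for $p\in Q$,
\begin{equation}\label{expand}
f(p)=\text{const}+\sum_{B\ne\varnothing}\int_{[\epsilon,1-\epsilon]^B}f^B(z_B)\prod_{c\in B}\one[p_c\le z_c]\,dz_B.
\end{equation}
Here $f^B$ is $(-1)^{|B|}$ times the mixed derivative of $f$ in the coordinates of $B$, with the other coordinates set to $1-\epsilon$. It is continuous.

For each $B$, $c$, and sign, take the combination with attendance $\pm\e_cb^B$ plus a constant. Distribute its thresholds $z_B$ with density $\max\{0,\pm f^B_c(z_B)\}$. By \eqref{expand}, the resulting regular market has $D=f+q$ on $Q$ for some constant vector $q$. Adding loyal students with scores uniform on $(1-\epsilon,1)$ makes $q$ positive, and I take it as the capacity vector.

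For the last assertion, apply this construction to the function with entries $f_c(p)-(1-p_c)$. Then give each school a unit mass of loyal students with uniform scores, and use Lemma \ref{bench}.
\end{proof}

\begin{proof}[Proof of (b)]
For a fixed portfolio, $x_c$ and $V$ are nonincreasing in $p_c$. This settles the frictionless case, so suppose that $k=1$ or $n\le2$. Let $p'$ come from $p$ by raising $p_c$, and let $L$ and $L'$ be optimal at $p$ and $p'$. We may assume that $c\in L'$. By regularity, we are done if $L'$ is also optimal at $p$.

If $c\notin L$, then $V(L',p)\ge V(L',p')\ge V(L,p')=V(L,p)$, so $L'$ is optimal at $p$. If $c\in L\subseteq L'$, then $x_c(L,p)\ge x_c(L',p')$ directly. The remaining possibility is $L=\{c,d\}$ and $L'=\{c\}$. The gain from adding $d$ to $\{c\}$ is nondecreasing in $p_c$ and nonpositive at $p'$. Hence $L'$ is again optimal at $p$.
\end{proof}

\subsection{Equilibria, t\^atonnement, and comparative statics}
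Theorem \ref{main} already shows that every smooth vector field on $Q$ is the t\^atonnement of some market. To describe the whole equilibrium set, we must also control the cutoffs outside $Q$.

\begin{theorem}\label{eq}
Under the hypotheses of Theorem \ref{main}(a), each of the following occurs in a regular market with independent beliefs whose frictionless counterpart has a unique equilibrium.
\begin{enumerate}
\item The equilibrium set is any prescribed nonempty compact set $P\subset(0,1)^n$.
\item The equilibrium is unique and unstable, and t\^atonnement has an attracting cycle.
\item The equilibrium is unique and locally stable, and a small increase in $q_1$ raises every equilibrium cutoff. Every student is then weakly worse off in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\epsilon<\frac14$ and that $f$ \emph{points inward}: $f_c>0$ when $p_c\le2\epsilon$, and $f_c<0$ when $p_c\ge1-2\epsilon$. Realize $f$ by Theorem \ref{main}. Give each school a mass $M$ of loyal students with scores uniform on $(\epsilon,2\epsilon)$, another mass $M$ with scores uniform on $(1-2\epsilon,1-\epsilon)$, and $M$ more seats.

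This adds to $Z_c$ a nonincreasing function of $p_c$ that equals $M$ below $\epsilon$, zero on $[2\epsilon,1-2\epsilon]$, and $-M$ above $1-\epsilon$. For large $M$, the equilibrium conditions fail by a uniform margin outside $[2\epsilon,1-2\epsilon]^n$. The equilibria are thus exactly the zeros of $f$. Lemma \ref{bench} still applies to the frictionless counterpart.

For statement 1, choose $\epsilon$ with $P\subset(2\epsilon,1-2\epsilon)^n$, a point $\bar p\in P$, and a smooth $\varphi\ge0$ whose zero set is $P$. Take $f(p)=\varphi(p)(\bar p-p)$.

For the other statements, let $\epsilon=\frac1{10}$, let $\bar p$ be the center of the cube, and take
\[
f(p)=A\bigl(\|p-\bar p\|\bigr)(p-\bar p).
\]
Here $A(t)$ is a smooth path of invertible matrices that is constant near $t=0$ and equals minus the identity for $t\ge\frac14$. This $f$ points inward and vanishes only at $\bar p$.

For statement 2, let $A(t)$ rotate the first two coordinates and negate the rest. Let the angle of rotation rise from $0$ to $\pi$, crossing $\pi/2$ with positive derivative at $t_0$. Then $\bar p$ is unstable, and the circle of radius $t_0$ about $\bar p$ in the first two coordinates is an attracting cycle.

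For statement 3, let $A(0)^{-1}$ have columns $\sum_c\e_c$, $-3\e_1-2\e_2$, $-\e_3,\dots,-\e_n$. Its eigenvalues are $(-1\pm\sqrt{-3})/2$ and $-1$, so $A(0)$ is stable. In particular, $\det(-A(0))>0$, and the required path exists. By compactness and the implicit function theorem, the equilibrium stays unique under small changes in $q_1$, and $\partial p/\partial q_1=A(0)^{-1}\e_1=\sum_c\e_c$. The payoff of every portfolio is nonincreasing in the cutoffs.
\end{proof}

\section{Two standard models of scoring}\label{restricted}
Binary students have unusual beliefs. In this section, I show that the effects of a cap persist under two familiar models of scores. Throughout, $\kappa=0$.

\subsection{Normal evaluation noise}
In a \emph{probit market} with noise $\sigma>0$, scores and cutoffs are real numbers. Each student knows a vector $\mu$ of expected scores, and her actual scores differ from it by independent $N(0,\sigma^2)$ errors.

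\begin{theorem}\label{probit}
Let $\kappa=0$, $2\le k\le n-1$, and $\sigma>0$. For every cube $Q\subset\R^n$, smooth $f:\R^n\to\R^n$, integer $m\ge0$, and $\epsilon>0$, there is a regular probit market with noise $\sigma$ in which $Z-f$ and its partial derivatives up to order $m$ are smaller than $\epsilon$ in norm on $Q$.
\end{theorem}
\begin{proof}
Rescale so that $\sigma=1$. School $c$ admits a student with probability $a_c=\Phi(\mu_c-p_c)$, where $\Phi$ is the normal distribution function. Distinct portfolios have distinct analytic payoff functions, so her optimum is unique at almost every $p$.

Fix a cube $Q'$ whose interior contains $Q$. Let $\G$ be the closed convex cone in $L^1(Q';\R^n)$ generated by students' attendance functions and all constant vectors. Let $\W=\G\cap-\G$, a closed subspace. I will show that $\W$ is the whole space. As before, $b_c=\one[p_c\le z_c]$, now with arbitrary real thresholds. I use the following observation repeatedly.
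\begin{itemize}
\item[($*$)] Let $X\in\W$ be bounded. Suppose that $b_cX\in\G$ for every $z_c$, and that $-\chi(p_c)X\in\G$ for some smooth $\chi$ with $\chi'<0$. Then $\psi(p_c)X\in\W$ for every bounded measurable $\psi$.
\end{itemize}
Indeed, for smooth $\psi$ and large $M$, the function $\psi+M\chi$ is decreasing, so it is a constant plus a nonnegative mixture of the steps $b_c$. Adding $-M\chi X$ gives $\psi X\in\G$. The same holds for $-\psi$, and smooth functions are dense.

\emph{Step 1: Long shots.} Take a student with acceptable set $S$. Write $x^{(\ell)}$ for her attendance under cap $\ell$, with $x^{(\ell)}=0$ for $\ell\le0$. If $S$, $A$, and $H$ are disjoint, then
\begin{equation}\label{long}
x^{(k-|H|-\sum_Ab_i)}\in\G.
\end{equation}
To see this, give the schools in $H$ thresholds above all cutoffs in $Q'$. For $i\in A\cup H$, set $\mu_i=z_i-R$ and $u_i=i/\Phi(-R)$, and let $R\to\infty$. Then $a_i\to0$. Meanwhile, $u_ia_i$ tends to $\infty$ if $p_i<z_i$ and to $0$ if $p_i>z_i$. At almost every $p$, the schools of the first kind eventually take precedence over $S$, and those of the second kind displace nothing in $S$. Dominated convergence gives \eqref{long}. In particular, I may again give two-school students cap $1$ and three-school students cap $2$.

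\emph{Step 2: One cutoff.} Consider three schools under cap $2$, with $(u_r,u_j,u_s)=(1+\omega,1,1-\zeta)$. Put $\rho_i=1-a_i$ and $\zeta'=1-u_sa_s$. Then
\begin{gather*}
V(\{j,s\})=1-\rho_j\zeta',\qquad V(\{r,j\})=1+\omega a_r-\rho_r\rho_j,\\
V(\{r,s\})=1+\omega a_r-\rho_r\zeta'.
\end{gather*}
Fix $\alpha>\gamma>\beta>0$ and $z\in\R$. Set $\mu_j=\alpha R$, $\mu_r=\beta R$, $\zeta=\Phi(-\gamma R)$, and $\omega=\Phi(-\alpha R)\Phi(-\beta R)\exp(Rz)$. Choose $\mu_s$ so large that $\zeta'\le2\zeta$ on $Q'$.

As $R\to\infty$, both $\rho_j/\zeta'$ and $\zeta'/\rho_r$ tend to zero, and
\[
\log(\rho_j\rho_r/\omega)=R(\alpha p_j+\beta p_r-z)+O(1).
\]
She therefore chooses $\{r,j\}$ below the line $\alpha p_j+\beta p_r=z$ and $\{j,s\}$ above it. Her attendance tends to $\e_r$ and $\e_j$, respectively. Thus
\begin{equation}\label{ridge}
\one[\alpha p_j+\beta p_r\le z]\,(\e_r-\e_j)\in\G.
\end{equation}
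Letting $\beta\to0$ gives $b_j(\e_r-\e_j)\in\G$. By \eqref{long} with $S=\{r\}$, $A=\{j\}$, and $|H|=k-1$,
\begin{equation}\label{displace}
a_r(1-b_j)\e_r\in\G.
\end{equation}
Letting $\mu_r\to\infty$ gives $-b_j\e_r\in\G$, and hence $-b_j\e_j\in\G$. A student who accepts only $j$ gives $a_j\e_j\in\G$. By ($*$), $\psi(p_j)\e_j\in\W$ for all bounded $\psi$. It follows that $b_j\e_r\in\G$ too. Hence $\W$ contains every bounded vector function of one cutoff.

\emph{Step 3: Two cutoffs.} A smooth function of $\alpha p_j+\beta p_r$ is a decreasing function plus a linear one. By \eqref{ridge} and Step 2, its product with $\e_r-\e_j$ lies in $\W$. Powers of these linear forms span all polynomials in $(p_j,p_r)$. Thus $\psi(p_j,p_r)(\e_r-\e_j)\in\W$ for all bounded $\psi$.

Now take students who accept $j$ and $r$ and have cap $1$. Fix any $\mu_r$, and choose $\mu_j$ so that $t=a_r/a_j<1$ on $Q'$. A student picks $r$ when $t>u_j/u_r$. By choosing the distribution of $u_j/u_r$, we can make the share who pick $r$ equal to
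\[
\pi(t)=\delta\,\frac{t(1+\omega\log t)}{1-t}.
\]
For small $\delta,\omega>0$, this function is increasing and lies in $(0,1)$ on the range of $t$. Their attendance is $a_j(1-\pi)\e_j+a_r\pi\e_r$. Modulo $\W$, this equals
\[
\bigl(a_j-\delta a_r(1+\omega\log a_r-\omega\log a_j)\bigr)\e_r.
\]
Removing the functions of one cutoff leaves $a_r(\log a_j)\e_r\in\G$. By \eqref{displace} and ($*$) with $X=-a_r\e_r$, we obtain $a_r\psi(p_j)\e_r\in\W$.

The translates of $\Phi$ span a dense subspace of $L^1$ on any bounded interval, because the Fourier transform of $\Phi'$ has no zeros. Since $\mu_r$ was arbitrary, $\psi(p_r,p_j)\e_r\in\W$ for all bounded $\psi$.

\emph{Step 4: Many cutoffs.} I show by induction on $|A|$ that $\psi(p_d,p_A)\e_d\in\W$ whenever $d\notin A$ and $\psi$ is bounded. Steps 2 and 3 cover $|A|\le1$.

Let $|A|\ge2$, pick $c\in A$, and put $A'=A\setminus\{c\}$ and $\Sigma=\sum_{A'}b_i$. Choose a set $H$ of $\min\{k-2,n-1-|A|\}$ schools outside $A\cup\{d\}$. Then $\ell=k-|H|$ satisfies $2\le\ell\le|A|$.

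Apply \eqref{long} twice. First take $S=\{d\}$ with long shots $A$. Then take $S=\{c,d\}$ with long shots $A'$, and with $u_c/u_d$ so large that a lone application always goes to $c$. This shows that $\G$ contains
\[
a_d\one[\Sigma+b_c\le\ell-1]\e_d
\quad\text{and}\quad
a_c\one[\Sigma\le\ell-1]\e_c+a_d(1-a_c)\one[\Sigma\le\ell-2]\e_d.
\]
By the inductive hypothesis, these are equal modulo $\W$ to
\[
\tau(|A|,\ell-1)\,b_ca_db^{A'}\e_d
\quad\text{and}\quad
-\tau(|A|-1,\ell-2)\,a_ca_db^{A'}\e_d.
\]
The two values of $\tau$ are nonzero and have the same sign by \eqref{tau}. Hence ($*$) gives $\psi(p_c)a_db^{A'}\e_d\in\W$. These products have dense span, which completes the induction. Taking $A=C\setminus\{d\}$ shows that $\W$ is the whole space.

\emph{Step 5: Smoothing.} Fix a smooth probability density $\nu$ with small support such that $f*\nu$ is close to $f$ in $C^m(Q)$. Approximate $f$ in $L^1(Q')$ by a finite nonnegative combination of attendance functions, minus a constant $q$. Adding students who accept one school and are nearly sure of admission makes $q$ positive.

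Convolution with $\nu$ turns this into an approximation of $f*\nu$ in $C^m(Q)$. It amounts to spreading each student's $\mu$ with density $\nu$. The resulting probit market has smooth demand, and ties have measure zero at every $p$.
\end{proof}

Hyperbolic equilibria and cycles survive small $C^1$ perturbations. Thus, within a given cube, the cycle and the capacity effect of Theorem \ref{eq} occur in probit markets, however small the noise.

\subsection{The single-score model}
In a \emph{single-score market}, $\theta_1=\dots=\theta_n$ for every student, and her belief about this score is arbitrary. Let school $n$ have unlimited capacity and cutoff zero. I omit its coordinate from $p$, $x$, and $Z$. Fix disjoint closed intervals $I_1>\dots>I_{n-1}$ of positive length in $(0,1)$, and let $Q=\prod_cI_c$. Thus school 1 is the most selective.

Here some restrictions on demand survive. For example, $D_1+\dots+D_j$ is nonincreasing in $p_j$ on $Q$. To see this, take an optimal portfolio and delete every school that the student ranks below a less selective school in it. If $j$ remains, she attends one of $1,\dots,j$ whenever $\theta\ge p_j$, and no portfolio gives a higher probability after $p_j$ rises. If $j$ does not remain, the portfolio stays optimal.

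Nonetheless, arbitrary dynamics remain possible at the cost of one dimension. The idea of placing them on an attracting hyperplane comes from Smale's (1976) study of competing species. Define $w,v\in\R^{n-1}$ by $w_c=(-1)^c$ and $v_1+\dots+v_c=w_c$, so that $w\cdot v=2n-3$.

\begin{theorem}\label{single}
Let $\kappa=0$, $2\le k\le n-2$, and $\bar p\in Q$. Let $f:Q\to\R^{n-1}$ be a smooth function of $p_1,\dots,p_{n-2}$ alone. For every sufficiently large $M$, there is a regular single-score market with
\[
Z(p)=f(p)-M\bigl(w\cdot(p-\bar p)\bigr)v\qquad\text{on }Q.
\]
Consequently, any smooth vector field on the hyperplane $w\cdot(p-\bar p)=0$ agrees within $Q$ with the t\^atonnement of such a market, and trajectories approach the hyperplane exponentially while they remain in $Q$.
\end{theorem}
\begin{proof}
Consider binary students whose admission probabilities satisfy
\[
a_1(0)\le a_1(1)\le a_2(0)\le\dots\le a_{n-1}(1)\le a_n=1.
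\]
A single score realizes these probabilities. Put mass $a_c(1)-a_c(0)$ at a threshold $z_c\in I_c$, and put the remaining masses at uniformly drawn points above, between, and below the intervals. Remove ties as before. Let $K_B\subseteq\R^{n-1}$ be the cone generated by $\Delta_Bx$ over students who depend only on $B$.

\emph{Step 1: If $B\subseteq\{1,\dots,n-2\}$ and $|B|\ge2$, then $K_B=\R^{n-1}$.} Otherwise, some $\lambda\ne0$ has nonnegative inner product with all of $K_B$. Let $d$ be the largest index with $\lambda_d\ne0$.

Given merits that are constant outside $B$, set $a_i=\delta^{n-i}g_i$ and $u_i=\delta^{i-n}$ for $i<n$, and set $u_n=g_n$. Then $V(L)=\sum_Lg_i+O(\delta)$. If $d$ never ties and $I$ indicates that it is among the $k$ schools of highest merit, then
\[
\lambda\cdot x=\delta^{n-d}\bigl(\lambda_dg_dI+O(\delta)\bigr).
\]
For a contradiction, it suffices to give $\Delta_B(g_dI)$ either sign. If $d\in B$, Lemma \ref{merit} does so.

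If $d\notin B$, give $d$ merit $3$ and the schools in $B$ merits $(2,4)$. Give $h$ of the other schools merit $4$ and the rest merit $2$. Then $I=\one[\sum_Bb_i\le\ell]$, where $\ell=k-1-h$ can be any integer from $k-n+|B|$ to $k-1$. Since $k$ and $|B|$ both lie between $2$ and $n-2$, this range contains two consecutive integers in $[0,|B|-1]$. Equation \eqref{tau} gives both signs.

\emph{Step 2: For each $j<n$, the vector $w_jv$ is interior to $K_{\{j\}}$.} Use the cumulative coordinates $x_1+\dots+x_c$, with unit vectors $E_c$.

Take a student with acceptable set $S\ni j$, where $|S|=k+1$, whose utilities decrease in the index. For $i\in S$, let $i^-$ and $i^+$ be its predecessor and successor in $S$. Put $a_{i^-}=0$ if there is no predecessor, and $i^+=\infty$ and $u_{i^+}=0$ if there is no successor. Let $y_i=a_i-a_{i^-}$. She must omit one school. Omitting $i$ costs $(u_i-u_{i^+})y_i$ and lowers her cumulative attendance by $y_iJ_i$, where $J_i=\sum_{i\le c<\min\{i^+,n\}}E_c$.

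The utility gaps and the ratios of the $y_i$ can be any positive numbers. Choose the gaps so that two schools $i$ and $i'$ tie as the cheapest to omit. A small rise in $a_j$ raises $y_j$ and lowers $y_{j^+}$. If $i=j$ or $i'=j^+$, a rise across the tie switches her from omitting $i$ to omitting $i'$. As the rise shrinks, $\Delta_{\{j\}}x$ tends to $y_iJ_i-y_{i'}J_{i'}$. Varying $y_i/y_{i'}$ shows that $J_i$ and $-J_{i'}$ lie in the closure of $K_{\{j\}}$. I make three choices.
\begin{enumerate}
\item Taking $i=j$ and $j+1\in S$ gives $E_j$.
\item For $c\ne j$, taking $i=j$, $i'=c$, and $c+1\in S$ gives $-E_c$.
\item For $c\ne j,j+1$, taking $i=c$ and $i'=j+1$ gives $J_c$. This sum does not involve $E_j$, so adding vectors from the second choice gives $E_c$.
\end{enumerate}
The cumulative coordinates of $w_jv$ are $+1$ at $j$ and, if $j+1<n$, $-1$ at $j+1$. Hence $w_jv$ is interior to the closure of $K_{\{j\}}$. A convex set and its closure have the same interior.

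\emph{Step 3: Assembly.} By Step 1 and induction, each monomial $\pm\e_cb^B$ with $B\subseteq\{1,\dots,n-2\}$ and $|B|\ge2$ can be realized up to an affine function of $b$. Distribute thresholds as in \eqref{expand}. This gives a market with demand $f(p)+\sum_j\varphi_j(p_j)$ on $Q$, where each $\varphi_j$ is a continuously differentiable vector function.

By Step 2, $w_jv$ is a strictly positive combination of a basis drawn from $K_{\{j\}}$. For large $M$, the coefficients of $Mw_jv+\varphi_j'(z)$ in this basis are positive for all $z\in I_j$. Use them as threshold densities for the corresponding students. Up to a constant, the added demand is
\[
\int_{p_j}^{\max I_j}\bigl(Mw_jv+\varphi_j'(z)\bigr)\,dz=\text{const}-Mw_jp_jv-\varphi_j(p_j).
\]
Summing over $j$ and choosing capacities as in Theorem \ref{main} gives the formula for $Z$.

Finally, the hyperplane is a graph over its first $n-2$ coordinates. Any smooth vector field on it is therefore given by such an $f$ with $w\cdot f=0$. The quantity $y=w\cdot(p-\bar p)$ then satisfies $\dot y=-M(2n-3)y$.
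\end{proof}

\section{Discussion}
The equilibrium conditions of the cutoff model apply whether or not applications are restricted, but its predictions do not carry over. With three schools and two applications, a fee or a binding cap can remove the law of demand, uniqueness, the stability of t\^atonnement, and the benefit of added capacity. This happens in populations whose stable assignment is unique. When a structural model of applications has these properties, they come from its assumptions about the distribution of students, and they need to be verified. A common examination is not enough to restore uniqueness and stability: Theorem \ref{single} applies to a cap of six as soon as there are eight schools.

These are possibility results. The constructions use students who are nearly indifferent between portfolios, and students whose utilities differ greatly across schools. The prescribed excess demand may be small relative to total enrollment. The theorems therefore do not measure the welfare cost of any actual cap.

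\subsection{Future directions}
The most useful next step would be quantitative. Brown and Matzkin (1996) recovered testable restrictions on exchange economies from data on endowments. Here, data on the number of applicants, or bounds on utility ratios, may limit how far demand can depart from the frictionless case.

I have also not determined whether Theorem \ref{probit} holds exactly, or whether it holds for fees. Another open case is the single lottery, in which all students share the same uniform belief. There, only utilities vary, and demand may retain more structure.

\section{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Agarwal, N., and P. Somaini. 2018. ``Demand Analysis Using Strategic Reports: An Application to a School Choice Mechanism.'' \emph{Econometrica} 86: 391--444.
\item Ali, S. N., and R. I. Shorrer. 2021. ``The College Portfolio Problem.'' Working paper.
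\item Azevedo, E. M., and J. D. Leshno. 2016. ``A Supply and Demand Framework for Two-Sided Matching Markets.'' \emph{Journal of Political Economy} 124: 1235--68.
\item Brown, D. J., and R. L. Matzkin. 1996. ``Testable Restrictions on the Equilibrium Manifold.'' \emph{Econometrica} 64: 1249--62.
\item Chade, H., G. Lewis, and L. Smith. 2014. ``Student Portfolios and the College Admissions Problem.'' \emph{Review of Economic Studies} 81: 971--1002.
\item Chade, H., and L. Smith. 2006. ``Simultaneous Search.'' \emph{Econometrica} 74: 1293--1307.
\item Crawford, V. P. 1991. ``Comparative Statics in Matching Markets.'' \emph{Journal of Economic Theory} 54: 389--400.
\item Debreu, G. 1974. ``Excess Demand Functions.'' \emph{Journal of Mathematical Economics} 1: 15--21.
\item Fu, C. 2014. ``Equilibrium Tuition, Applications, Admissions, and Enrollment in the College Market.'' \emph{Journal of Political Economy} 122: 225--81.
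\item Gale, D., and L. S. Shapley. 1962. ``College Admissions and the Stability of Marriage.'' \emph{American Mathematical Monthly} 69: 9--15.
\item Gimbert, H., C. Mathieu, and S. Mauras. 2021. ``Constrained School Choice with Incomplete Information.'' arXiv:2109.09089.
\item Haeringer, G., and F. Klijn. 2009. ``Constrained School Choice.'' \emph{Journal of Economic Theory} 144: 1921--47.
\item Kapur, M. 2021. ``Characterizing Nonatomic Admissions Markets.'' arXiv:2107.01340.
\item Kapur, M., and S.-P. Hong. 2022. ``The College Application Problem.'' arXiv:2205.01869.
\item Mantel, R. R. 1974. ``On the Characterization of Aggregate Excess Demand.'' \emph{Journal of Economic Theory} 7: 348--53.
\item Mantel, R. R. 1976. ``Homothetic Preferences and Community Excess Demand Functions.'' \emph{Journal of Economic Theory} 12: 197--201.
\item Mas-Colell, A. 1977. ``On the Equilibrium Price Set of an Exchange Economy.'' \emph{Journal of Mathematical Economics} 4: 117--26.
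\item Scarf, H. 1960. ``Some Examples of Global Instability of the Competitive Equilibrium.'' \emph{International Economic Review} 1: 157--72.
\item Smale, S. 1976. ``On the Differential Equations of Species in Competition.'' \emph{Journal of Mathematical Biology} 3: 5--7.
\item Sonnenschein, H. 1973. ``Do Walras' Identity and Continuity Characterize the Class of Community Excess Demand Functions?'' \emph{Journal of Economic Theory} 6: 345--54.
\end{list}
\end{document}
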